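# Multi-armed Bandit Models of Network Intrusion with Detection: Exact Asymptotics of the Optimal Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Kronzilber's linear network model, in which an attacker with $n$ turns either samples an infected computer with unknown Bernoulli rewards or attacks the next computer. An attack succeeds with probability $s$, and a failed attack is detected with probability $d$. Kronzilber gave a regret bound of order $\sqrt{n\log n}$ for $d=0$ and left the learning attacker with $d>0$ open.

For fixed $0<s<1$ and $d>0$, and any prior density that is continuous on $[0,1]$ and positive on $(0,1)$, we prove that the optimal expected reward is $nU(0)-(C^*+o(1))n^{1/3}$. Here $U$ solves a one-dimensional stopping equation, and $C^*>0$ is given by a formula involving the value of Chernoff's sequential testing problem.

For the uniform prior, fixed $s$ and $d\to0$, we prove that the optimal regret is asymptotic to $\sqrt{2(1+1/s)n}+nq\log(1/q)$, where $q=(1-s)d/(s+(1-s)d)$. For this prior and $s<1$, square-root regret is therefore possible exactly when $d=O(1/(\sqrt n\log n))$.

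# CHAPTER 1: Introduction

This chapter describes the problem and our contribution.

## 1.1 Background and Motivation

Kronzilber [1] models network intrusion as a bandit problem in which arms must be acquired before they can be played. His main result concerns a chain of computers with a uniform prior and no detection. Infecting about $\sqrt{n/\log n}$ computers and then running a bandit algorithm is found to give regret $O(\sqrt{n\log n})$ [1, Eqs. (3.13)–(3.14)].

Detection is treated there only for a *perfect attacker*, who knows all mean rewards in advance. An approximate calculation suggests that this attacker should not attack once $d\ge s/(1-s)$. The *rational attacker*, who must learn the means, is left for future work when $d>0$.

## 1.2 Model and Approach

We keep the model of [1] and optimize over all policies. Our tool is an intermediate benchmark, the *informed attacker*, who learns a computer's mean on infecting it.

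The informed attacker's decision to expand depends on the value of the computer he would fall back on after a detection. A rational attacker can estimate that value only by sampling an inferior computer. This creates a sequential testing problem, and its cost is the $n^{1/3}$ term.

## 1.3 Novelty

Theorem 3.3.1 gives two terms of the optimal reward for every fixed positive risk of detection, with matching upper and lower constants. Theorem 3.4.1 gives the exact leading regret for the uniform prior as that risk vanishes, at any rate. Its case $d=0$ removes the logarithm from the bound of [1], but that case is a modest adaptation of [2, 3]. The new content is the effect of detection.

## 1.4 Research Questions

- What is the best expected reward when attacks can be detected, and how much is lost to learning?
- Does the gap to the perfect attacker still vanish?
- Is there a level of risk at which the attacker should never attack?
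- How much risk does the square-root law tolerate?

# CHAPTER 2: Background and Literature Review

This chapter reviews the closest work and the results we use.

## 2.1 Literature Review for Multi-armed Bandits

Berry, Chen, Zame, Heath and Shepp [2] consider infinitely many Bernoulli arms with a uniform prior and give the asymptotic lower bound $\sqrt{2n}$. Bonald and Proutière [3] attain it with a two-target rule, which we reuse in Section 4.5. Chan and Hu [4] obtain optimal constants for more general rewards. In these papers a new arm is free and carries no risk. Kalvit and Zeevi [5] let a reservoir with finitely many arm types deteriorate as it is queried, but an acquired arm is never lost.

Lai [6] shows that the Bayes regret for a fixed set of arms has order $\log^2n$ under regular priors. Hu and Wei [7] and Chan, Fuh and Hu [8] study irreversible moves between arms and obtain logarithmic regret at a fixed parameter. Our informed attacker solves a relative of the stopping problems with a random freeze studied by Samuel-Cahn [9].

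We use the following theorem of Auer, Cesa-Bianchi and Fischer [10]. On $k$ arms with rewards in $[0,1]$ and gaps $\Delta_i$ to the best mean, the expected regret of UCB1 after $n$ plays is at most

$$8\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\sum_i\Delta_i. \tag{2.1}$$

## 2.2 Sequential Testing

Chernoff [11, 12] studied how to decide the sign of the drift $h$ of a Brownian motion when observation is costly. A *test* is a possibly randomized stopping time $\tau$, together with a probability $\delta\in[0,1]$ of declaring $h<0$ that is determined at time $\tau$. Write $x^\pm=\max(\pm x,0)$. For unit variance, define

$$\kappa_H=\inf_{(\tau,\delta)}\int_{-H}^{H}E_h\big[\tau+\delta h^++(1-\delta)h^-\big]\,dh,\qquad \kappa=\lim_{H\to\infty}\kappa_H. \tag{2.2}$$

The limit exists by monotonicity. It is a universal constant, and we verify below that $0<\kappa<\infty$.

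# CHAPTER 3: Problem Formulation and Methodology

Section 3.1 defines the model and Section 3.2 solves the informed problem. Sections 3.3 and 3.4 state the main results.

## 3.1 Background

The network is a chain $v_1,v_2,\ldots$, longer than the horizon $n$. Node $v_i$ yields independent Bernoulli$(\mu_i)$ rewards. The $\mu_i$ are independent, with density $f$ and distribution function $F$.

Throughout, $f$ is continuous on $[0,1]$ and positive on $(0,1)$. This covers every Beta$(\alpha,\beta)$ prior with $\alpha,\beta\ge1$. We write $\|f\|$ for the maximum of $f$.

The attacker knows $n,s,d$ and $f$, and starts with $v_1$ infected. At *depth* $k$ he holds $v_1,\ldots,v_k$ and has two options in each turn.

- **Sample:** collect one reward from an infected node.
- **Attack:** earn nothing in this turn. With probability $s$ he infects $v_{k+1}$. With probability $(1-s)d$ he is detected, loses $v_k$, and can never attack again. Otherwise nothing changes.

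After a detection at depth 1 he earns nothing more. Let $\mathrm{OPT}_n$ be the largest expected total reward, with the expectation including the prior.

Call an attack *decisive* if it succeeds or is detected, and put

$$r=s+(1-s)d,\qquad q=\frac{(1-s)d}{r},\qquad p=1-q .$$

An attack is decisive with probability $r$, and a decisive attack is detected with probability $q$. We draw in advance, independently of everything else, the outcome of a decisive attack from each node. Let $G$ be the first node whose outcome is detection, so that $P(G=k)=qp^{k-1}$. If $q=0$, then $G=\infty$.

## 3.2 Informed Attacker

Assume $0<q<1$, and write $a\vee b=\max(a,b)$. Let $U(a)$ be the value per turn of entering a new node when the best earlier node has mean $a$. Formally, $U$ is defined on $[0,1]$ by

$$U(a)=E\max\{a\vee\mu,\ qa+pU(a\vee\mu)\},\qquad \mu\sim f. \tag{3.1}$$

The advantage of staying over attacking, at a node of mean $b$, is

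$$D(a,b)=a\vee b-qa-pU(a\vee b).$$

### 3.2.1 Properties

**Proposition 3.2.1.**

(a) *Equation (3.1) has a unique bounded solution. It is nondecreasing, 1-Lipschitz and continuously differentiable. Moreover $U(1)=1$, and $a<U(a)<1$ for $a<1$.*

(b) *The function $\psi(b)=(b-pU(b))/q$ has slope in $[1,1/q]$, with $\psi(0)<0$, $\psi(1)=1$, and $\psi(b)<b$ for $b<1$. Its inverse $\phi$ is continuously differentiable on $[0,1]$, and $0<\phi(0)<p$.*

(c) *For $a<1$, $D(a,b)$ has the sign of $\psi(b)-a$. Also $|D(a,b)|\le q|\psi(b)-a|$, with equality when $b\ge a$.*

**Proof.** The right side of (3.1) is a contraction of modulus $p$. It preserves the class of nondecreasing 1-Lipschitz maps of $[0,1]$ into itself. For $a<1$ we have $U(a)\ge E(a\vee\mu)>a$, and both terms of the maximum are almost surely below 1. This proves (a), except for smoothness. Part (b), again except for smoothness, follows directly, using $\phi(0)=pU(\phi(0))$.

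If $b\ge a$, then $D=q(\psi(b)-a)$. If $b<a<1$, then, because $U(x)-x$ is nonincreasing,

$$0>D=-p(U(a)-a)\ge q(b-a)-p(U(b)-b)=q(\psi(b)-a).$$

This proves (c).

Finally, (3.1) can be written as

$$(1-pF(a))U(a)=qaF(a)+\int_a^1\max\{b,\ qa+pU(b)\}f(b)\,db .$$

The right side is continuously differentiable, since the two terms of the maximum agree only at $b=\phi(a)$. Hence $U$, $\psi$ and $\phi$ are continuously differentiable. Differentiation gives $U'(a)=qF(\phi(a))/(1-pF(a))$. ∎

Set $a_1=0$ and $a_k=\max_{i<k}\mu_i$ for $k\ge2$, and define

$$\theta_k=\psi(\mu_k)-a_k,\qquad D_k=D(a_k,\mu_k),\qquad V_k=a_{k+1}+D_k^- .$$

The *informed rule* stays on $v_k$ if $\theta_k>0$ and attacks otherwise. After a detection it samples the best remaining node.

Now consider any policy. Let $g_t$ be the mean reward of turn $t$, which is zero for an attack. Let $T_0=0$. Let $T_k$ be the turn of the decisive attack from $v_k$, or $n$ if there is none. On $\{G\ge k\}$ define

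$$L_k=\sum_{T_{k-1}<t\le T_k}(a_{k+1}-g_t)+(T_k-T_{k-1})D_k^-+(n-T_k)D_k^+, \tag{3.2}$$

and put $L_k=0$ on $\{G<k\}$. Also let $L_{\rm det}=\sum_{T_G<t\le n}(a_G-g_t)$. All these quantities are nonnegative.

**Proposition 3.2.2.** *Every policy, even one that sees the means of infected nodes, satisfies*

$$R_n:=nU(0)-E[\text{total reward}]=E\Big[\sum_kL_k+L_{\rm det}\Big].$$

**Proof.** After turn $t$, let $V(t)=V_k$ if the attacker is undetected at depth $k$, and $V(t)=a_k$ if he was detected at depth $k$. Then $EV(0)=U(0)$. Telescoping gives

$$nV(0)=\sum_{t=1}^n\big[V(t-1)+(n-t)(V(t-1)-V(t))\big].$$

The process $V$ changes only at decisive attacks. Condition on such an attack from $v_k$ at turn $t$, on the past, and on $\mu_1,\ldots,\mu_k$. The mean of $V(t)$ is then $qa_k+pU(a_{k+1})=V_k-D_k^+$. Subtract $\sum_tg_t$ and take expectations. ∎

Under the informed rule only the attack turns contribute to $R_n$, and their expected number is at most $1/(qr)$. So the informed attacker's optimal reward is $nU(0)-O(1)$.

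## 3.3 Rational Attacker with a Fixed Risk of Detection

Let $B_k=\{\theta_1<0,\ldots,\theta_{k-1}<0\}$, and define

$$w(a)=\big[a(1-a)(\phi(a)-a)\big]^{2/3}f(\phi(a))\,\phi'(a).$$

**Theorem 3.3.1.** *Fix $s\in(0,1)$ and $d\in(0,1]$, and let $f$ be continuous on $[0,1]$ and positive on $(0,1)$. As $n\to\infty$,*

$$\mathrm{OPT}_n=nU(0)-(C^*+o(1))\,n^{1/3},$$

*where*

$$C^*=\kappa\,q^{1/3}\sum_{k\ge2}p^{k-1}E\big[w(a_k)\mathbf 1_{B_k}\big]\in(0,\infty).$$

The series is finite because $w$ is bounded. It is positive because $w>0$ on $(0,1)$ and $P(B_2)=F(\phi(0))>0$.

**Corollary 3.3.2.** *Under the same assumptions:*

(a) *If $\mathrm{OPT}^{\rm perf}_n$ is the perfect attacker's optimal reward, then $\liminf_n\big(1-\mathrm{OPT}_n/\mathrm{OPT}^{\rm perf}_n\big)>0$.*

(b) *A policy that never attacks falls short of $\mathrm{OPT}_n$ by an amount linear in $n$. So does a policy that finishes infecting before it samples.*

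Part (b) holds also when $d\ge s/(1-s)$. For long horizons, the critical relationship proposed in [1] therefore does not make abstention optimal.

## 3.4 Rational Attacker with a Vanishing Risk of Detection

For the uniform prior, [1] measures regret against $n\,E\max_{i\le n}\mu_i$. This differs from $n$ by less than one, so we use $n-\mathrm{OPT}_n$.

**Theorem 3.4.1.** *Let the prior be uniform, fix $s\in(0,1]$, and let $d=d_n\to0$. With the convention $0\log(1/0)=0$,*

$$n-\mathrm{OPT}_n=(1+o(1))\Big[\sqrt{2(1+1/s)\,n}+nq\log(1/q)\Big].$$

*For $s<1$ and an arbitrary sequence $d_n$, we have $n-\mathrm{OPT}_n=O(\sqrt n)$ if and only if $d_n=O(1/(\sqrt n\log n))$.*

# CHAPTER 4: Analysis and Results

Sections 4.1–4.3 prove Theorem 3.3.1. Section 4.4 proves its corollary, and Section 4.5 proves Theorem 3.4.1.

## 4.1 The Local Testing Problem

For $a\in(0,1)$, put $\sigma^2(a)=a(1-a)$ and $c(a)=\phi(a)-a$. Let $X$ be a Brownian motion with drift $h$ and variance $\sigma^2(a)$ per unit time. Let $\mathcal K_H(a)$ be the infimum over tests of the risk

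$$\int_{-H}^HE_h\big[c(a)\tau+q(\delta h^++(1-\delta)h^-)\big]\,dh. \tag{4.1}$$

Set $u=(c\sigma^2/q)^{1/3}$. Measuring drift in units of $u$ and time in units of $\sigma^2/u^2$ gives

$$\mathcal K_H(a)=qu^2\kappa_{H/u}\ \uparrow\ \kappa q^{1/3}\big(c(a)\sigma^2(a)\big)^{2/3}\qquad(H\to\infty). \tag{4.2}$$

To see that $\kappa>0$, take $h\in[\frac12,1]$ in (2.2). The relative entropy between the stopped experiments with drifts $h$ and $-h$ is $2h^2E_h\tau$. Pinsker's inequality gives $|E_h\delta-E_{-h}\delta|\le\sqrt{E_h\tau}$. The integrands at $h$ and $-h$ thus sum to at least $E_h\tau+\frac12(1-\sqrt{E_h\tau})\ge7/16$.

Fix an integer $H\ge4$ and put $\nu=\lceil H^{-2}n^{2/3}\rceil$. A *block test* observes only the increments of $X$ over successive intervals of length $H^{-2}$, and stops after at most $H^3$ of them. The next proposition is an instance of Le Cam's comparison of experiments [13].

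**Proposition 4.1.1.** *Let $a\in(0,1)$.*

(a) *Some block test has risk (4.1) at most $\mathcal K_H(a)+4/H$.*

(b) *Suppose $y_n\to a$ and $n^{1/3}(x_n-y_n)\to h$. Let $Y$ be Binomial$(\nu,y_n)$, and let $\zeta$ be independent and uniform on $(-\frac12,\frac12)$. Then*

$$Z=n^{-1/3}(\nu x_n-Y+\zeta) \tag{4.3}$$

*converges in total variation to $N(hH^{-2},\sigma^2(a)H^{-2})$.*

(c) *Let $(N_n,\delta_n)$ be any randomized sequential tests based on independent Bernoulli$(a-hn^{-1/3})$ observations, where $N_n$ is the sample size. Then*

$$\liminf_n\int_{-H}^HE_h\big[c(a)n^{-2/3}N_n+q(\delta_nh^++(1-\delta_n)h^-)\big]\,dh\ge\mathcal K_H(a)-3/H .$$

**Proof.** (a) Take a test within $1/H$ of the infimum. Delay its stopping to the end of the current block, keeping its decision. This costs at most $2H\cdot H^{-2}=2/H$.

If the test has not stopped by time $H$, decide by the sign of $X_H$. With $\Phi$ the standard normal distribution function, this adds at most

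$$q\int_{\mathbb R}|h|\,\Phi(-|h|\sqrt H/\sigma)\,dh=\frac{q\sigma^2}{2H}\le\frac1H .$$

Between block endpoints the path consists of Brownian bridges whose laws do not involve $h$. They can therefore be simulated by randomization.

(b) By the de Moivre–Laplace local limit theorem, the density of $Z$ converges pointwise to the stated normal density. Scheffé's lemma gives convergence in total variation.

(c) Group the observations into blocks of $\nu$, and encode each block by (4.3) with $x_n=a$. Rounding recovers $Y$ from $Z$, and a uniformly random ordering then reproduces the law of the block. So the given test can be run from the variables $Z$.

Delay and truncate it as in (a), charging time $H^{-2}$ per block. The time charged is at most $n^{-2/3}N_n+H^{-2}$. Now feed this procedure Brownian increments, treating out-of-range values arbitrarily. The result is a block test, so its risk is at least $\mathcal K_H(a)$.

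The loss is bounded and there are at most $H^3$ blocks. By (b) and dominated convergence, changing the input changes the risk by $o(1)$, uniformly over procedures. The delay and truncation cost at most $3/H+o(1)$. ∎

## 4.2 Lower Bound

**Proposition 4.2.1.** *Every sequence of policies of the rational attacker satisfies $\liminf_n n^{-1/3}R_n\ge C^*$, where for now $C^*=\infty$ is allowed.*

**Proof.** Pass to a subsequence attaining the lower limit. We may assume $R_n=O(n^{1/3})$ along it. Fix $k\ge2$, $\gamma>0$ and an integer $H\ge4$. Put

$$B_{k,\gamma}=\{D_i<-\gamma\text{ for all }i<k\},\qquad \Omega=B_{k,\gamma}\cap\{G\ge k\},\qquad J_n=\{|\theta_k|\le Hn^{-1/3}\}.$$

*Step 1: time spent at earlier depths is negligible.* On $\Omega$, (3.2) gives $\sum_{i<k}L_i\ge\gamma T_{k-1}$. Hence $E[T_{k-1}\mathbf 1_\Omega]\le R_n/\gamma$.

The mean $\mu_k$ is independent of $(T_{k-1},G,\mu_1,\ldots,\mu_{k-1})$. Since $\psi'\ge1$, the conditional probability of $J_n$ given these variables is at most $2\|f\|Hn^{-1/3}$. Therefore

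$$E[T_{k-1}\mathbf 1_{\Omega\cap J_n}]=O(1). \tag{4.4}$$

*Step 2: the policy defines a test.* For $j<k$, let $N^{(j)}$ be the number of samples of $v_j$ up to turn $T_k$, including those taken at earlier depths. Put $\delta=1-T_k/n$.

Suppose $G\ge k$ and $\mu_j=a_k\le\mu_k$. Then $D_k=q\theta_k$, and at least $N^{(j)}-T_{k-1}$ samples of $v_j$ are taken at depth $k$. By (3.2),

$$L_k+2T_{k-1}\ge(\mu_k-\mu_j)N^{(j)}+nq\big(\delta\theta_k^++(1-\delta)\theta_k^-\big). \tag{4.5}$$

Condition on $\{G\ge k\}$ and on all $\mu_i$ with $i\le k$ and $i\ne j$. The other rewards and the attack outcomes now act as randomization whose law does not involve $\mu_j$. So $(N^{(j)},\delta)$ is a randomized sequential test based on the rewards of $v_j$.

*Step 3: localization.* Let $O_j$ be the open set of vectors $(\mu_1,\ldots,\mu_{k-1})$ in $B_{k,\gamma}$ whose $j$th coordinate is strictly the largest. Suppose that $a=\psi(\mu_k)$ lies in $(0,1)$ and that setting $\mu_j=a$ gives a point of $O_j$.

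Substitute $\mu_j=a-hn^{-1/3}$ with $|h|\le H$. For large $n$, all these points lie in $O_j$, and they satisfy $\mu_j<\mu_k$ and $\theta_k=hn^{-1/3}$. Uniformly in $h$, we have $f(\mu_j)\to f(a)$ and $\mu_k-\mu_j\to c(a)$.

Integrate the conditional expectation of (4.5) against $f(\mu_j)\,d\mu_j$ over this window, and divide by $n^{1/3}$. By Proposition 4.1.1(c), the lower limit is at least $f(a)(\mathcal K_H(a)-3/H)^+$.

Next integrate over the other coordinates using Fatou's lemma, substitute $\mu_k=\phi(a)$, and sum over $j$. Together with (4.4) and $P(G\ge k)=p^{k-1}$, this gives

$$\liminf_n n^{-1/3}EL_k\ge p^{k-1}E\big[(\mathcal K_H(a_k)-3/H)^+f(\phi(a_k))\phi'(a_k)\mathbf 1_{B_{k,\gamma}}\big].$$

Let $H\to\infty$ and $\gamma\downarrow0$, using (4.2) and monotone convergence. Then sum over $k$ and apply Proposition 3.2.2. ∎

## 4.3 Upper Bound

### 4.3.1 Screen-and-Test Algorithm

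Fix an integer $H\ge4$. Let $n$ be large enough that $\epsilon_0=Hn^{-1/3}/2<1$, and let $J$ be the least integer with $2^J\epsilon_0\ge1$. At each depth $k$ the attacker performs the steps below, always with fresh samples. The halving of accuracies in step 1 follows elimination methods such as [14].

1. **Screen.** For $\epsilon=2^J\epsilon_0,\ 2^{J-1}\epsilon_0,\ldots,\epsilon_0$, sample each of $v_1,\ldots,v_k$ exactly $\lceil8q^{-2}\epsilon^{-2}\log(n\epsilon^3)\rceil$ times. Let $\hat\theta$ be $\theta_k$ evaluated at the sample means. If $\hat\theta>\epsilon$, decide *Stay*. If $\hat\theta<-\epsilon$, decide *Expand*. Go to step 4 as soon as a decision is made.
2. **Estimate.** Sample $v_k$ exactly $\lceil n^{3/4}\rceil$ times, and let $x$ be $\psi$ of the sample mean. If $k=1$, decide *Expand* when $x<0$ and *Stay* otherwise, and go to step 4. If $k\ge2$, sample each earlier node $\lceil n^{1/2}\rceil$ times. Let $v_{\hat\jmath}$ be the empirically best, and let $\hat a=(\text{its total reward}+1)/(\lceil n^{1/2}\rceil+2)$.
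3. **Test.** Run the block test of Proposition 4.1.1(a) for the parameter $\hat a$. Its inputs are (4.3), with $x_n=x$ and with $Y$ the total of $\nu$ new rewards from $v_{\hat\jmath}$. Decide *Expand* with probability $\delta$, and *Stay* otherwise.
4. **Act.** On *Expand*, attack until an attack is decisive. On *Stay*, or after a detection, run UCB1 on the available nodes for the remaining time.

### 4.3.2 Performance Analysis

**Proposition 4.3.1.** *We have $\kappa<\infty$, and the algorithm satisfies*

$$\limsup_n n^{-1/3}R_n\le C^*+O(H^{-1}\log H).$$

**Proof.** Below, $C$ depends only on $f,s,d$, and $C_H$ may also depend on $H$. Call a decision *wrong* if it disagrees with the informed rule. By Proposition 3.2.2, we may charge

- $V_k-\mu_i\le1$ for each sample of $v_i$ in steps 1–3;
- $n|D_k|\le n|\theta_k|$ for a wrong decision;
- 1 for each attack; and
- the regret of UCB1 relative to the best available node.

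These charges are nonnegative, so we may complete steps 1–3 even if the horizon ends during them.

*Step 1: attacks and UCB1.* The expected number of attacks is at most $1/(qr)$. Among $k$ nodes, the gaps satisfy $P(0<\Delta_i\le y)\le\|f\|y$. So (2.1), capped at $n$, has prior mean at most $Ck\log^2n$.

Given all the means, depth $k$ is reached with probability at most $p^{k-1}$. The last two kinds of charge therefore total $O(\log^2n)$.

It remains to bound the first two kinds. Fix $\mu_1,\ldots,\mu_{k-1}$. Let $\ell_{k,n}$ be the expectation of these charges at depth $k$, given that this depth is reached and averaged over $\mu_k$. Write $\theta=\theta_k$ and $h=n^{1/3}\theta$. The density of $\theta$ is at most $\|f\|$.

*Step 2: screening.* The error in $\hat\theta$ is at most $2/q$ times the largest error in a sample mean. Hoeffding's inequality gives, in round $\epsilon$,

$$P(|\hat\theta-\theta|\ge y)\le2k\,(n\epsilon^3)^{-4y^2/\epsilon^2}.$$

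Since $n\epsilon^3\ge8$, it follows that

$$P(\text{wrong in round }\epsilon)\le2k\,(n\epsilon^3)^{-4}e^{-4\theta^2/\epsilon^2}, \tag{4.6}$$

$$P(\text{undecided after round }\epsilon)\le2k\,(n\epsilon^3)^{-\theta^2/\epsilon^2}\quad\text{if }|\theta|\ge2\epsilon. \tag{4.7}$$

By (4.6), wrong screening decisions contribute at most

$$Ck\sum_\epsilon n\epsilon^2(n\epsilon^3)^{-4}\le Ckn^{1/3}H^{-10}.$$

Averaging (4.7) over $\theta$ for the preceding round shows that round $\epsilon$ is run with probability at most $Ck\epsilon$. This bound is trivial for the first round. The screening samples thus contribute at most

$$Ck^2\sum_\epsilon\epsilon^{-1}\log(n\epsilon^3)\le Ck^2n^{1/3}H^{-1}\log H .$$

*Step 3: estimation.* Given $h$ with $|h|\ge H$, the probability that screening ends undecided is at most

$$2k\,(H^3/8)^{-4h^2/H^2}. \tag{4.8}$$

A sample of $v_k$ costs $V_k-\mu_k=D_k^-+(a_k-\mu_k)^+\le2|\theta|$, because $\psi(\mu_k)\le\mu_k$. So the estimation samples cost at most $4|h|n^{5/12}+2kn^{1/2}$. The density of $h$ is at most $\|f\|n^{-1/3}$. With (4.8), their contribution is at most $C_Hk^2n^{1/6}$.

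*Step 4: the final decision.* For large $n$, the test uses at most $2Hn^{2/3}$ samples, and a wrong decision costs at most $n^{2/3}|h|$. By (4.8), the range $|h|>H$ contributes at most $Ckn^{1/3}H^{-10}$. The range $|h|\le H$ contributes at most $CH^2n^{1/3}$.

Combining these estimates, for all $n\ge n_0(H)$ and uniformly in $\mu_1,\ldots,\mu_{k-1}$,

$$\ell_{k,n}\le C_Hk^2n^{1/3}. \tag{4.9}$$

Summing against $p^{k-1}$ shows that $R_n=O(n^{1/3})$. Proposition 4.2.1 now implies $\kappa<\infty$.

*Step 5: the sharp bound on $|h|\le H$.* We bound the probability of undecided screening by 1. Since the estimate of $\mu_k$ has error of order $n^{-3/8}$, for each fixed $h$ we have $n^{1/3}(x-a_k)\to h$ in probability.

For $k=1$, a wrong decision then has vanishing probability whenever $h\ne0$. The contribution is $o(n^{1/3})$, which agrees with $w(0)=0$.

For $k\ge2$, assume, as holds almost surely, that $a=a_k\in(0,1)$ is attained by a unique node $v_j$. Then $\mu_k=\phi(a+hn^{-1/3})$, and the following hold.

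- The density of $h$ is $n^{-1/3}\big(f(\phi(a))\phi'(a)+o(1)\big)$, uniformly on $[-H,H]$.
- A sample of $v_j$ costs $c(a)+o(1)$, and a wrong decision costs $n^{2/3}q|h|$.
- $P(\hat\jmath=j)\to1$ and $\hat a\to a$ in probability. The law of $(\hat\jmath,\hat a)$ does not depend on $h$.

Given $(\hat\jmath,\hat a,x)$, compare the $H^3$ possible test inputs with Brownian increments of drift $h$ and variance rate $\sigma^2(\hat a)$. By Proposition 4.1.1(b), their total variation distance tends to zero in probability. Also $c(\hat a)\to c(a)$ in probability, and the charges divided by $n^{2/3}$ are bounded.

Because the law of $\hat a$ is free of $h$, we may integrate over $h$ with $\hat a$ fixed. The contribution of $|h|\le H$ is therefore at most

$$n^{1/3}\Big[f(\phi(a))\phi'(a)\big(E\mathcal K_H(\hat a)+4/H\big)+o(1)\Big].$$

Bound $\mathcal K_H(\hat a)$ by its limit in (4.2), which is continuous in $\hat a$. Together with Steps 2–4, this gives, almost surely,

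$$\limsup_n n^{-1/3}\ell_{k,n}\le\kappa q^{1/3}w(a_k)+Ck^2H^{-1}\log H. \tag{4.10}$$

*Step 6: summation over depths.* Let $\pi_{k,n}\le p^{k-1}$ be the probability of reaching depth $k$, given $\mu_1,\ldots,\mu_{k-1}$. Outside $B_k$, almost surely $\theta_i>0$ for some $i<k$.

At that depth, (4.6) summed over rounds is $O(n^{-4}\log n)$, since $\epsilon^{-12}e^{-4\theta_i^2/\epsilon^2}$ is bounded in $\epsilon$. The bound (4.7) at $\epsilon_0$ also tends to zero. Hence $\limsup_n\pi_{k,n}\le p^{k-1}\mathbf 1_{B_k}$ almost surely.

We have shown that $R_n\le\sum_kE[\pi_{k,n}\ell_{k,n}]+O(\log^2n)$. The reverse Fatou lemma, justified by (4.9), and the bound (4.10) complete the proof. ∎

Theorem 3.3.1 follows from Propositions 4.2.1 and 4.3.1 on letting $H\to\infty$. ∎

**Conclusion:** With a fixed positive risk of detection, learning costs $(C^*+o(1))n^{1/3}$ relative to the informed attacker, and no policy pays less.

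## 4.4 Optimality Gap and Critical Risk

**Proof of Corollary 3.3.2.** (a) Since $\phi(0)<p$, the event $\mathcal E=\{\phi(0)<\mu_1<p\mu_2\}$ has positive probability. On $\mathcal E$, the informed rule stays at $v_1$ and earns $n\mu_1$. The perfect attacker can instead attack until an attack is decisive and then sample $v_2$, earning $np\mu_2-O(1)$.

Following the informed rule outside $\mathcal E$ gives

$$\mathrm{OPT}^{\rm perf}_n\ge n\big(U(0)+E[(p\mu_2-\mu_1)\mathbf 1_{\mathcal E}]\big)-O(1).$$

On the other hand, $\mathrm{OPT}_n\le nU(0)$.

(b) For either kind of policy, $T_1$ is independent of $\mu_1$. By (3.2),

$$R_n\ge EL_1\ge n\min(ED_1^+,ED_1^-).$$

Both expectations are positive because $0<\phi(0)<1$. The optimal value of $R_n$ is $O(n^{1/3})$. ∎

## 4.5 Effect of Rare Detections

We now prove Theorem 3.4.1. The prior is uniform, $q\to0$ and $r\to s$. Put $c_s=1+1/s$ and $y_i=1-\mu_i$. The *loss* is the number of turns that yield no reward.

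### 4.5.1 Lower Bound

*One node.* Fix $c'\in(1,c_s)$ and put $\lambda=\sqrt{2c'/n}$. We claim that, uniformly over randomized stopping times $N\le n$ for the rewards of a single node,

$$E[(y-\lambda)N]\ge1-c'-o(1). \tag{4.11}$$

Condition on the randomization. Let $t$ be the value of $N$ on the all-ones sequence, and let $S_1$ be the position of the first zero. Then $N\ge\min(S_1,t)$, and $N=t$ if $S_1>t$.

If $t\le n^{1/4}$, then $E[N\mid y]\le t+nty$. The left side of (4.11) is then at least $-t\lambda^2/2-nt\lambda^3/6=-o(1)$, which suffices because $c'>1$.

If $t>n^{1/4}$, the left side is at least

$$\int_\lambda^1\Big(1-\frac\lambda y\Big)\big(1-(1-y)^t\big)\,dy-\frac{n\lambda^2}2=1-c'-o(1).$$

This proves the claim.

*A network without detection.* Suppose attacks succeed with probability $r$ and are never detected. Let $K$ be the final depth, $A$ the number of attacks, and $N_i$ the number of samples of $v_i$. Then $rEA=EK-1$ and $n=A+\sum_iN_i$.

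Whether $v_i$ is infected does not depend on its own mean or rewards. Applying (4.11) conditionally to each infected node gives

$$\begin{aligned}E[\text{loss}]-\lambda n&=(1-\lambda)EA+\sum_iE[(y_i-\lambda)N_i]\\&\ge\Big(\frac{1-\lambda}r+1-c'-o(1)\Big)EK-\frac1r .\end{aligned}$$

The coefficient of $EK$ is eventually positive. Letting $c'\uparrow c_s$ shows that the expected loss is at least $(1-o(1))\sqrt{2c_sn}$. This settles the lower bound when $q=0$.

*Adding detection.* Let $q>0$ and condition on $G=k$. An attacker in the preceding network can imitate the given policy by treating his $k$th success as a detection. So the conditional expected loss is at least $(1-o(1))\sqrt{2c_sn}$, uniformly in $k$. It is also at least $n/(k+1)$, because only $v_1,\ldots,v_k$ can ever be sampled.

Put $k_1=\lfloor1/(q\log(1/q))\rfloor$, so that $p^{k_1}\to1$ and $\log k_1\sim\log(1/q)$. Use the first bound for $k>k_1$ and the second for $k\le k_1$:

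$$E[\text{loss}]\ge p^{k_1}\Big[(1-o(1))\sqrt{2c_sn}+nq\sum_{k\le k_1}\frac1{k+1}\Big].$$

This is the required lower bound.

### 4.5.2 Upper Bound

Fix an integer $m\ge2$, and put

$$\lambda=\sqrt{2c_s/n},\qquad t_1=\lceil n^{1/3}\rceil,\qquad t_2=\lceil m/\lambda\rceil,\qquad k_0=\lceil\sqrt n\rceil .$$

The first step of the following algorithm is the two-target rule of [3].

1. **Search.** Sample the newest node. Reject it at once if a zero occurs among its first $t_1$ rewards, or if its $m$th zero occurs among its first $t_2$ rewards. Otherwise accept it and sample it for the remaining time.
2. **Expand.** After a rejection, attack until an attack is decisive. On success, return to step 1.
3. **Fall back.** After a detection at depth $k$, take the first $k'=\min(k-1,k_0)$ nodes. Sample each afresh until it gives $m$ zeros. Use the one that lasted longest for the remaining time.

We bound the loss by running these steps without a time limit and charging $ny_i$ for the node finally chosen.

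Under the uniform prior, the number of zeros in $t$ samples is uniform on $\{0,\ldots,t\}$. Given $i$ zeros, the mean of $y$ is $(i+1)/(t+2)$. In particular, the position $S_m$ of the $m$th zero satisfies

$$P(S_m>t)=\frac m{t+1}\quad(t\ge m-1),\qquad E[y\mid S_m]=\frac{m+1}{S_m+2}. \tag{4.12}$$

*Cost of the search.* Given $S_m>t_2$, exchangeability bounds the probability of a zero among the first $t_1$ rewards by $mt_1/t_2=o(1)$. So the acceptance probability $\alpha$ satisfies $\alpha\sim\lambda$. Also,

$$E[y\mathbf 1_{\rm accept}]\le\sum_{i<m}\frac{i+1}{(t_2+1)(t_2+2)}\le\Big(1+\frac1m\Big)\frac{\lambda^2}2 .$$

Examining one node produces at most $1+m/(t_1+1)$ zeros on average, and moving on takes $1/r$ attacks on average. Ignoring detections only lengthens the search. By Wald's identity, steps 1 and 2 cost at most

$$\frac{c_s+o(1)}\alpha+\frac{n(1+1/m)\lambda^2}{2\alpha}=\Big(1+\frac1{2m}+o(1)\Big)\sqrt{2c_sn}.$$

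*Cost of falling back.* By (4.12), for $z\in(0,1)$,

$$P\Big(\frac m{S_m+1}\le z\Big)=\frac m{\lceil m/z\rceil-1}\ge z .$$

So the minimum of $k'$ independent copies of $m/(S_m+1)$ has mean at most $1/(k'+1)$. Using (4.12) again, the charge for step 3 on $k'$ nodes has unconditional mean at most

$$mk'+\Big(1+\frac1m\Big)\frac n{k'+1}.$$

This bound also covers $k'=0$.

The charge is incurred at depth $k$ only if $G=k$, an event independent of the charge. Depths $k\le k_0+1$ therefore contribute at most

$$\sum_{k\le k_0+1}qp^{k-1}\Big[mk+\Big(1+\frac1m\Big)\frac nk\Big]\le O(mqn)+\Big(1+\frac1m\Big)\frac{nq\log(1/q)}p .$$

For larger $k$, the nodes $v_{k_0+1},\ldots,v_k$ must also be rejected. This event has probability $(1-\alpha)^{k-k_0}$ and is independent of $G$ and of the charge. These depths contribute $O(mq\sqrt n/\alpha)=O(mqn)$.

Since $qn$ is negligible compared with $nq\log(1/q)$, the total is at most

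$$\Big(1+\frac1m+o(1)\Big)\Big[\sqrt{2c_sn}+nq\log(1/q)\Big].$$

Letting $m\to\infty$ proves the asymptotic formula.

For the last assertion of the theorem, note that $q\asymp d$ when $s<1$ is fixed. The event $G=1$ shows that the expected loss is always at least $qn/2$, so a loss of $O(\sqrt n)$ forces $q\to0$. For such sequences, $nq\log(1/q)=O(\sqrt n)$ is equivalent to $q=O(1/(\sqrt n\log n))$. ∎

**Conclusion:** Under the uniform prior, the costs of search and of rare detections add to first order.

# CHAPTER 5: Conclusions

When the risk of detection is fixed and positive, the best reward per turn tends to $U(0)$. This is strictly less than the perfect attacker achieves, so the vanishing optimality gap found in [1] for $d=0$ does not persist. Learning costs a further $(C^*+o(1))n^{1/3}$ in total. Both abstaining and infecting before sampling lose a fixed fraction of the optimal reward.

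Under the uniform prior with fixed $s<1$, the square-root law holds precisely up to detection probabilities of order $1/(\sqrt n\log n)$. Well below that level, the optimal regret is asymptotic to $\sqrt{2(1+1/s)n}$, so the probability of a successful attack matters at first order.

We have not evaluated $\kappa$ in closed form, and the error term in Theorem 3.3.1 is not claimed to be uniform in $d$. Unbounded prior densities, vanishing risk under non-uniform priors, and networks with routers are not treated here.

# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, Monterey, CA, 2017.

[2] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, vol. 25, pp. 2103–2116, 1997.

[3] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," in *Advances in Neural Information Processing Systems 26*, 2013, pp. 2184–2192.

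[4] H. P. Chan and S. Hu, "Infinite arms bandit: Optimality via confidence bounds," arXiv:1805.11793.

[5] A. Kalvit and A. Zeevi, "Bandits with dynamic arm-acquisition costs," in *58th Allerton Conference on Communication, Control, and Computing*, 2022.

[6] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, vol. 15, pp. 1091–1114, 1987.

[7] I. Hu and C. Z. Wei, "Irreversible adaptive allocation rules," *Annals of Statistics*, vol. 17, pp. 801–823, 1989.

[8] H. P. Chan, C.-D. Fuh, and I. Hu, "Multi-armed bandit problem with precedence relations," arXiv:math/0702819.

[9] E. Samuel-Cahn, "Optimal stopping with random horizon with application to the full-information best-choice problem with random freeze," *Journal of the American Statistical Association*, vol. 91, pp. 357–364, 1996.

[10] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

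[11] H. Chernoff, "Sequential tests for the mean of a normal distribution," in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1961, pp. 79–91.

[12] H. Chernoff, "Sequential test for the mean of a normal distribution III (small $t$)," *Annals of Mathematical Statistics*, vol. 36, pp. 28–54, 1965.

[13] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. New York: Springer, 1986.

[14] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, pp. 55–65, 2010.
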